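\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Cf}{Cf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Depth of Generalized Isotonic Recursive Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many levels of recursive partitioning are needed to compute an exact isotonic regression of $n$ observations on an arbitrary partial order. Won and Jung [arXiv:2401.04847] proved that a modified generalized isotonic recursive partitioning (GIRP) algorithm reaches an optimum through isotonic intermediate solutions. Its partition tree can have depth of order $n$, even for least squares. We keep both guarantees and reduce the depth by changing the values at which the data are split. A deterministic rule with nearly linear overhead attains depth $O(\log^2 n)$ for the squared and Huber losses with arbitrary real responses, and $O(\log n\log(n\kappa))$ for losses of condition number $\kappa$. A randomized rule attains depth $O(\sqrt{n\log n})$ for all real-valued convex losses, although it takes subexponential time to choose its thresholds. Both bounds are optimal up to logarithmic factors: any algorithm that learns the losses through rounds of polynomially many values, derivatives and constant fits needs $\Omega(\min\{\sqrt n,\log\kappa\}/\log n)$ rounds.
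\end{abstract}

\section{Introduction}\label{sec:intro}
Isotonic regression estimates a response under the sole assumption that it respects an order on the covariates. Let $(X,\preceq)$ be a partially ordered set of $n\ge2$ observed covariates, and let $g\in\mathbb{R}^X$ hold the responses.
\begin{definition}[Isotonic function]
We call $h\in\mathbb{R}^X$ \emph{isotonic}, and write $h\in\mathcal{I}_X$, when $h(x)\le h(y)$ for every pair $x\preceq y$.
\end{definition}
Given a coordinate loss $\ell$ that is convex in its second argument, put $f_x=\ell(g(x),\cdot)$. The problem is
\begin{equation}\label{eqn:iso}
\min_{h\in\mathcal{I}_X}\mathcal{J}_X(h),\qquad\text{where}\quad \mathcal{J}_S(h)=\sum\nolimits_{x\in S}f_x(h(x)).
\end{equation}

Recursive partitioning solves \eqref{eqn:iso} by fitting a constant to the current set, computing a minimum cut that tells which points belong above that constant, and recursing on both sides. The method goes back to \citet{maxwell} and \citet{spouge}. \citet{luss12} observed that it can be stopped early for regularization, and \citet{luss14} and \citet{painsky} extended it to convex losses under the name GIRP. \citet{won} found that GIRP can violate the constraints when constant fits are not unique, and they repaired it. By their main result (Theorem~4), the modified algorithm solves \eqref{eqn:iso}, solves the subproblem at every node of its tree, and has isotonic intermediate solutions.

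The sets on one level of the tree are disjoint, so a level amounts to one cut problem on a subgraph of the order. The depth therefore counts the cut problems that must be solved one after another. It can be large.
\begin{example}[Linear depth]\label{ex:deep}
Let $X$ consist of $n/2$ unrelated pairs $x_i\prec y_i$. Fix $0<\epsilon\le1/n$, and use the squared error with $g(x_i)=\epsilon^i+1$ and $g(y_i)=\epsilon^i-1$. The solution equals $\epsilon^i$ on the $i$th pair. For $i<n/2$, the mean response of the pairs $i,\dots,n/2$ lies strictly between $\epsilon^{i+1}$ and $\epsilon^i$. Hence GIRP, modified or not, removes one pair at a time, and its tree has $n/2$ levels. Splitting at a median response does not help, as no response lies in $[0,1]$. Bisection of the range has to resolve gaps that become arbitrarily small with $\epsilon$.
\end{example}

Known remedies depend on the numbers in the input or on a particular flow algorithm. \citet{hq} showed that one may split at any threshold, and used this to solve \eqref{eqn:iso} on a grid of prescribed accuracy. If the fitted values belong to a short known list, as for the absolute loss, binary search gives logarithmic depth \citep{stout}. For least squares with integer data bounded by $W$, depth $O(\log(nW))$ suffices \citep{tarjan,stout}. For real data, the parametric method of \citet{ggt} solves quadratic problems within the time bound of one push--relabel computation \citep{hq}, but it does so by reusing work between cuts, and its recursion may still be deep. We know of no earlier bound of order $o(n)$ on the depth that holds on every partial order for all real responses, even for least squares.

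Two questions arise. 1) Can the exact solution be reached at polylogarithmic depth for the common losses, whatever the responses are? 2) What depth is necessary and sufficient for arbitrary convex losses? We answer the first with the bound $O(\log^2n)$, which covers all five losses named by \citet{won} and uses maximum flow only as a black box (Theorem~\ref{thm:regular}). The answer to the second is $\sqrt n$, up to logarithmic factors, when the time spent on choosing thresholds is not counted (Theorems~\ref{thm:general} and~\ref{thm:lower}). More precisely, the answer is $\min\{\sqrt n,\log\kappa\}$ for losses of condition number $\kappa$, up to factors polylogarithmic in $n$.

Our first rule borrows from strongly polynomial flow algorithms the idea of contracting arcs that carry much flow \citep{tardos,orlin}, and from \citet{megiddo} the idea of settling many comparisons by one binary search. The new ingredient is a choice of thresholds that forces many contractions to occur together, even if the data occupy many different scales. The second rule uses random pivots, as in randomized slope selection \citep{matousek}. The lower bound follows the round-by-round method of parallel convex optimization \citep{nemirovski,balkanski}, with a new construction that withstands exact one-dimensional minimization.

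Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:partition} establishes correctness for arbitrary thresholds. Section~\ref{sec:shallow} gives the two rules and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:examples} treats specific losses.

\section{Preliminaries}\label{sec:prelim}
Throughout, each $f_x:\mathbb{R}\to\mathbb{R}$ is convex, and need not be differentiable or strictly convex. We are given numbers $A<B$ such that some solution of \eqref{eqn:iso} has all its values in $[A,B]$. If every $f_x$ attains its minimum, any interval containing one minimizer of each will do, because clipping to it preserves isotonicity and does not increase the loss. For the logistic loss see Example~\ref{ex:smooth}. Arithmetic on real numbers is exact and has unit cost.

For $S\subset X$ let $f_S=\sum_{x\in S}f_x$. The set of \emph{constant fits} $\Cf(S)=\argmin_t f_S(t)$ is a closed interval, possibly empty or unbounded. Denote the negated one-sided derivatives by
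\[
\sigma(S,t\pm)=-f_S'(t\pm).
\]
They are additive in $S$, and convexity gives
\begin{equation}\label{eqn:mono}
\sigma(S,u-)\ge\sigma(S,u+)\ge\sigma(S,t-)\ge\sigma(S,t+),\qquad u<t.
\end{equation}
Moreover, $t\in\Cf(S)$ exactly when $\sigma(S,t+)\le0\le\sigma(S,t-)$.
\begin{definition}[Live set]
A set $D$ is \emph{live} for $(\alpha,\beta)$ if $\sigma(D,\alpha+)>0>\sigma(D,\beta-)$.
\end{definition}
A live set is nonempty and satisfies $\emptyset\ne\Cf(D)\subset(\alpha,\beta)$. By \eqref{eqn:mono}, it is also live for every larger interval.

Like GIRP, our algorithms access the losses in two ways. A \emph{local query} $(x,t)$ returns $f_x(t)$ and $f_x'(t\pm)$. A \emph{fit query} returns $\Cf(D)$ for a nonempty set $D$. A \emph{round} is a batch of queries, all chosen before any of them is answered.

The order is given as the reachability relation of a directed acyclic graph with $m$ arcs, an arc $(x,y)$ meaning $x\prec y$. A set $U\subset S$ is an \emph{upper set} of $S$ if it contains every point of $S$ that lies above one of its points. The complement in $S$ of an upper set is a \emph{lower set}. Every set $S$ that we partition will be a difference of two lower sets of $X$, so the arcs inside $S$ generate its order.

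Given weights $a\in\mathbb{R}^S$, form a network as follows. The arcs inside $S$ have infinite capacity. A source is joined to $x$ with capacity $a_x$ if $a_x>0$, and $x$ is joined to a sink with capacity $-a_x$ if $a_x<0$.
\begin{proposition}[\citealp{picard}]\label{prop:picard}
The source sides of the minimum cuts of this network, with the source removed, are the upper sets of $S$ of largest total weight.
\end{proposition}
By the max-flow min-cut theorem, the smallest such set consists of the points reachable from the source in the residual network of a maximum flow. Also, if $S$ itself has largest weight, then a maximum flow saturates every arc into the sink.

\section{Recursive partitioning at arbitrary thresholds}\label{sec:partition}
This section separates correctness from the choice of thresholds. Its first lemma is a form of the threshold theorem of \citet{hq} and of \citet[Thm.~2]{won}. We prove it because our treatment of ties is needed later.
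\begin{definition}[Cut]
The \emph{cut} of $S$ at $t$ is the triple $(L,M,U)$ in which $U$ is the smallest upper set of $S$ maximizing $\sigma(U,t+)$, $L$ is the smallest lower set minimizing $\sigma(L,t-)$, and $M=S\setminus(L\cup U)$.
\end{definition}
A cut takes two maximum flow computations. It may be viewed as two binary splits at the same threshold.

\begin{lemma}\label{lem:cut}
Let $(L,M,U)$ be the cut of $S$ at $t$.
\begin{enumerate}
\item[(a)] Each nonempty lower set $D$ of $U$ has $\sigma(D,t+)>0$, and each nonempty upper set $D$ of $L$ has $\sigma(D,t-)<0$. Furthermore, $L\cap U=\emptyset$ and $t\in\Cf(M)$.
\item[(b)] For $h\in\mathcal{I}_S$, let $h^t$ equal $\min(h,t)$ on $L$, $t$ on $M$, and $\max(h,t)$ on $U$. Then $h^t\in\mathcal{I}_S$ and $\mathcal{J}_S(h^t)\le\mathcal{J}_S(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $D$ is a nonempty lower set of $U$, then $U\setminus D$ is a smaller upper set of $S$ and so is not a maximizer. This gives $\sigma(D,t+)>0$, and the claim for $L$ is symmetric. The set $L\cap U$ is lower in $U$ and upper in $L$, so it is empty by \eqref{eqn:mono}. Since $U\cup M$ is an upper set and $L\cup M$ is a lower set, $\sigma(M,t+)\le0\le\sigma(M,t-)$.

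(b) The function $h^t$ is isotonic on each of the three parts, and both the order and the values of $h^t$ run from $L$ through $M$ to $U$. Hence $h^t\in\mathcal{I}_S$. Write $[h>u]=\{x\in S:h(x)>u\}$, and define $[h<u]$ likewise. Integrating the derivatives gives
\[
\mathcal{J}_S(h)-\mathcal{J}_S(h^t)
=-\int_t^\infty\sigma([h>u]\setminus U,u+)\,du+\int_{-\infty}^t\sigma([h<u]\setminus L,u-)\,du .
\]
As $U\cup[h>u]$ is an upper set, $\sigma([h>u]\setminus U,t+)\le0$. So the first integrand is nonpositive by \eqref{eqn:mono}. Symmetrically, the second is nonnegative.
\end{proof}

\begin{definition}[Cell]
A triple $(S,\alpha,\beta)$ with $S\ne\emptyset$ and $\alpha<\beta$ is a \emph{cell} if $\sigma(D,\alpha+)>0$ for every nonempty lower set $D$ of $S$, and $\sigma(D,\beta-)<0$ for every nonempty upper set $D$ of $S$. The open interval $(\alpha,\beta)$ is its \emph{bracket}.
\end{definition}
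In particular, $S$ is live for its bracket. If a cell is cut at $t\in(\alpha,\beta)$, then $(L,\alpha,t)$ and $(U,t,\beta)$ are cells whenever their sets are nonempty. Indeed, one of the two conditions is inherited and the other is Lemma~\ref{lem:cut}(a). We call them the \emph{children} of the cell, and we call $(M,t)$ a \emph{block}.

To start the recursion, let $h$ be a solution with values in $[A,B]$. Decreasing $h$ by a constant on a lower set $D$ keeps it isotonic. Optimality and \eqref{eqn:mono} thus give $\sigma(D,A-)\ge0$. Similarly, $\sigma(D,B+)\le0$ for every upper set $D$. Hence the cut of $X$ at $A$ has the form $(\emptyset,M_A,U)$, and the cut of $U$ at $B$ has the form $(S_0,M_B,\emptyset)$. By Lemma~\ref{lem:cut}(a), $(S_0,A,B)$ is a cell unless $S_0=\emptyset$.
\begin{quote}
\textbf{(TP)} Begin with the list $(M_A,A)$, $(S_0,A,B)$, $(M_B,B)$. While the list has a cell, cut that cell at some $t$ in its bracket and replace it by $(L,\alpha,t)$, $(M,t)$, $(U,t,\beta)$, in this order. Omit empty sets.
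\end{quote}
At any stage, an \emph{intermediate solution} takes the value $t$ on each block $(M,t)$, and an arbitrary constant from $\Cf(S)$ on each cell $(S,\alpha,\beta)$. The cells form a binary tree, whose number of levels is the \emph{depth}.

\begin{proposition}\label{prop:correct}
For any thresholds in \textbf{(TP)}, every intermediate solution is isotonic, and its loss does not increase from one stage to the next. When no cell remains, the resulting function solves \eqref{eqn:iso}, and its restriction to the set $S$ of any earlier cell minimizes $\mathcal{J}_S$ on $\mathcal{I}_S$.
\end{proposition}
\begin{proof}
By induction, the union of each initial segment of the list is a lower set of $X$. The assigned values increase along the list, because the constant fits of a cell lie in its bracket. This proves isotonicity. The loss is the sum of $\min f_P$ over the sets $P$ in the list, and refining a partition cannot increase this sum.

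We claim that at every stage some solution of \eqref{eqn:iso} equals $t$ on each block $(M,t)$ and has values in $[\alpha,\beta]$ on each cell $(S,\alpha,\beta)$. For the initial list, apply Lemma~\ref{lem:cut}(b) at $A$ and then at $B$ to a solution with values in $[A,B]$. When a cell is cut, apply the same lemma to the restriction of the current solution to $S$. The new values stay in $[\alpha,\beta]$, so the constraints between $S$ and its complement continue to hold. This proves the claim, and with it optimality at termination.

Finally, the cuts of a cell at $\alpha$ and at $\beta$ are $(\emptyset,\emptyset,S)$ and $(S,\emptyset,\emptyset)$. By Lemma~\ref{lem:cut}(b) and compactness, $\mathcal{J}_S$ has an isotonic minimizer with values in $[\alpha,\beta]$. The preceding induction then applies to the descendants of this cell.
\end{proof}
\begin{remark}
\citet{won} secure isotonicity by taking the constant fit closest to that of the parent. Here ties are placed in the block, after which every constant fit of a child is admissible.
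\end{remark}

\section{Shallow GIRP algorithms}\label{sec:shallow}
\subsection{Finding points that stay together}
Proposition~\ref{prop:correct} leaves us free to choose the thresholds. To choose well, we identify sets of points that no later cut will separate. One maximum flow reveals such sets.

Let $(S,\alpha,\beta)$ be a cell, and let $\varphi$ be a maximum flow for the weights $\sigma(\{x\},\alpha+)$. Put
\[
V=\sigma(S,\alpha+)-\sigma(S,\beta-),
\]
and call an arc inside $S$ \emph{abundant} if its flow exceeds $V$.
\begin{lemma}\label{lem:merge}
(a) No cut of the cell or of a descendant separates the ends of an abundant arc.
(b) If no abundant arc has exactly one end in $C\subset S$, then
$-n^2V\le\sigma(C,\beta-)\le\sigma(C,\alpha+)\le n^2V$.
\end{lemma}
\begin{proof}
For $D\subset S$ let
\[
e(D)=\sigma(D,\alpha+)+\varphi(S\setminus D\to D)-\varphi(D\to S\setminus D),
\]
where the last two terms are total flows on arcs inside $S$. The function $e$ is additive. By the definition of a cell, $S$ is an upper set of largest weight, so all arcs into the sink are saturated. Flow conservation then gives $e(\{x\})\ge0$ for every $x$. Since $e(S)=\sigma(S,\alpha+)<V$, this and \eqref{eqn:mono} yield
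\begin{equation}\label{eqn:excess}
0\le e(D)\le V,\qquad 0\le\sigma(D,\alpha+)-\sigma(D,\beta-)\le V .
\end{equation}

(a) Suppose the ends of an arc $(x,y)$ have just been separated. Each set $P\subset S$ in the current list has a constant fit in $(\alpha,\beta)$, so $\sigma(P,\beta-)\le0$. Let $D$ be the union of these sets up to and including the one that contains $x$. Then $D$ is a lower set of $S$, $y\notin D$, and $\sigma(D,\beta-)\le0$. No arc enters $D$ from $S\setminus D$, whence
\[
\varphi(x,y)\le\varphi(D\to S\setminus D)=\sigma(D,\alpha+)-e(D)\le V .
\]

(b) Each arc between $C$ and $S\setminus C$ carries at most $V$, so $-mV\le\sigma(C,\alpha+)\le(m+1)V$. Now use \eqref{eqn:excess} and $m+1\le n^2$.
\end{proof}

\subsection{Polylogarithmic depth for regular losses}
The losses have \emph{condition number} at most $\kappa$ if they are differentiable and, for a known $\mu>0$,
\begin{equation}\label{eqn:cond}
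\mu(t-u)\le f_x'(t)-f_x'(u)\le\kappa\mu(t-u),\qquad x\in X,\quad A\le u<t\le B .
\end{equation}
We work with a weaker property, which allows kinks and nonunique fits.
\begin{definition}[Regular losses]\label{def:regular}
Let $\kappa\ge1$. The losses are \emph{$(k,\kappa)$-regular} if there are known knots $A=\tau_0<\dots<\tau_k=B$ and, for each piece $(\tau_{i-1},\tau_i)$, a known $\mu>0$, such that on this piece
\begin{enumerate}
\item[(R1)] every $f_x$ has a $\kappa\mu$-Lipschitz derivative;
\item[(R2)] $|f_D'(t)|\ge\mu\dist\bigl(t,\Cf(D)\cup\{\tau_{i-1},\tau_i\}\bigr)$ for every nonempty $D\subset X$.
\end{enumerate}
\end{definition}
Section~\ref{sec:examples} shows that \eqref{eqn:cond} implies $(1,\kappa)$-regularity, and that the Huber loss is regular with $k\le2n+1$ and $\kappa=1$.

To \emph{search} a finite set $T$ of numbers, cut the current cell at a median element of those members of $T$ that lie in its bracket. Repeat in both children until the brackets contain no member of $T$. For nonempty $T$ this takes at most $1+\log_2|T|$ levels.

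The algorithm first searches the knots. Each remaining bracket then lies in a single piece, and we divide the losses there by $\mu$, so that $\mu=1$. Write $\sigma(D,t)=-f_D'(t)$, extended to the ends of the piece by continuity, and set
\[
\gamma=n\kappa,\qquad\Lambda=3n^3\gamma^2 .
\]
Every function $\sigma(D,\cdot)$ is nonincreasing and $\gamma$-Lipschitz on the closed piece. Each cell now carries a partition of its points into \emph{clusters}, initially singletons, and the following phase is repeated. Each step is continued separately in every cell left by the previous step.
\begin{enumerate}
\item[\textbf{(P1)}] Search the finite endpoints of the intervals $\Cf(C)$, where $C$ ranges over the clusters. Denote the resulting bracket by $(\alpha_1,\beta_1)$.
\item[\textbf{(P2)}] Cut at $(\alpha_1+\beta_1)/2$. Put $c=\alpha_1$ in the lower child and $c=\beta_1$ in the upper child.
\item[\textbf{(P3)}] Search the numbers $c\pm|\sigma(C,c)|$, where $C$ ranges over the clusters. Denote the resulting bracket by $(\alpha_2,\beta_2)$.
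\item[\textbf{(P4)}] Cut at the midpoint of the bracket for $\lceil2\log_2\Lambda\rceil$ successive levels. Denote the resulting bracket by $(\alpha_3,\beta_3)$.
\item[\textbf{(P5)}] Compute the abundant arcs of the cell, and merge clusters until no such arc joins two different clusters.
\end{enumerate}
By Lemma~\ref{lem:merge}(a), a cut never divides a cluster. Children therefore inherit their clusters, and the phase is well defined.

\begin{theorem}\label{thm:regular}
For $(k,\kappa)$-regular losses on any partial order, this instance of \textbf{(TP)} terminates at depth
\[
O\bigl(\log k+\log n\,\log(n\kappa)\bigr),
\]
with all the guarantees of Proposition~\ref{prop:correct}. It computes at most three maximum flows per cell. In addition, each level takes $O(m+n\log n)$ operations, one round of fit queries on disjoint sets, and one round of at most $n$ local queries.
\end{theorem}

The difficulty is that a phase may merge only a few clusters. We shall see that the clusters not forced to merge have derivatives of one sign and of comparable size. Such clusters cannot cancel one another, which suggests leaving them out of the count.
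\begin{definition}[Aligned family]
Consider a cell $(S,\alpha,\beta)$. A cluster $C$ is \emph{flat} if $\sigma(C,\cdot)$ vanishes on $[\alpha,\beta]$. A family of clusters is \emph{aligned} if there are $c_0\in\mathbb{R}$ and $\xi\in\{-1,1\}$ such that each of its nonflat members $C$ satisfies
\begin{equation}\label{eqn:aligned}
|t-c_0|\le\xi\,\sigma(C,t)\le2n\gamma\,|t-c_0|,\qquad t\in[\alpha,\beta].
\end{equation}
Let $N$ be the number of nonflat clusters, and let $K$ be the least number of clusters left outside an aligned family.
\end{definition}
The flat clusters form an aligned family. The family of all clusters is not aligned, because $\sigma(S,\alpha)>0>\sigma(S,\beta)$. Hence every cell has
\begin{equation}\label{eqn:KN}
1\le K\le N\le n .
\end{equation}

\begin{lemma}\label{lem:progress}
Suppose a phase starts at a cell with counts $(K,N)$ and ends, after merging, at a cell with counts $(K',N')$. Then $K'\le N/2$. Moreover, $K'\le K/2$ or $N'\le K$.
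\end{lemma}
\begin{proof}
Let $(\alpha,\beta)$ be the bracket at the start. Call the clusters of the final cell \emph{old} before (P5) and \emph{new} after it. We treat the case $c=\alpha_1$; the other case is its mirror image under $t\mapsto-t$ and $\sigma\mapsto-\sigma$.

For an old cluster $C$, step (P1) ensures that $(\alpha_1,\beta_1)$ is either contained in $\Cf(C)$ or disjoint from it. In the first case $\sigma(C,\cdot)$ vanishes on $[\alpha_1,\beta_1]$, and we call $C$ \emph{null}. In the second case $\sigma(C,\cdot)$ has a constant nonzero sign on $(\alpha_1,\beta_1)$. Since $\beta_2\le(\alpha_1+\beta_1)/2$, condition (R2) then gives
\begin{equation}\label{eqn:growth}
|\sigma(C,t)|\ge t-c,\qquad c\le t\le\beta_2 .
\end{equation}
Let $w=\beta_3-\alpha_3$. The final cell has $V\le\gamma w$. By (P4) and Lemma~\ref{lem:merge}(b),
\begin{equation}\label{eqn:new}
\beta_2-c\ge\Lambda^2w,\qquad |\sigma(C',\alpha_3)|\le n^2\gamma w\quad\text{for every new cluster }C' .
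\end{equation}

We claim that there are $t_0\in[\alpha,\beta]$, $\theta>0$, and a division of the old clusters into \emph{large} and \emph{small} ones, with the following properties.
\begin{enumerate}
\item[(i)] $|\sigma(\cdot,t_0)|$ exceeds $2n\gamma\theta$ on large clusters. It is at most $\theta$ on small clusters and on new clusters.
\item[(ii)] Every small cluster $C$ is null or satisfies $t-c\le-\sigma(C,t)\le2\gamma(t-c)$ on $[\alpha_3,\beta_3]$.
\end{enumerate}

Suppose first that $\alpha_3-c\ge\Lambda w$. Take $t_0=\alpha_3$ and $\theta=n^2\gamma w$, and let the small clusters be the null ones. Since $\Lambda w=3n\gamma\theta$, the claim follows from \eqref{eqn:growth} and \eqref{eqn:new}.

Suppose next that $\alpha_3-c<\Lambda w$. Take $t_0=c$ and $\theta=2\gamma\Lambda w$, and call $C$ large if $|\sigma(C,c)|\ge\beta_2-c$. For a large cluster this quantity is at least $\Lambda^2w>2n\gamma\theta$, because $\Lambda>4n\gamma^2$. By (P3), the number $c+|\sigma(C,c)|$ is never in $(\alpha_2,\beta_2)$. So a small cluster has
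\[
|\sigma(C,c)|\le\alpha_2-c\le\alpha_3-c<\Lambda w\le\theta .
\]
For a new cluster, \eqref{eqn:new} and the Lipschitz bound give $|\sigma(C',c)|\le n^2\gamma w+\gamma\Lambda w\le\theta$. This proves (i). An old cluster of positive sign is large, since $\sigma(C,c)\ge\sigma(C,\beta_2)\ge\beta_2-c$. Thus a small cluster that is not null has negative sign, and on $[\alpha_3,\beta_3]$ it satisfies
\[
t-c\le-\sigma(C,t)\le(\alpha_2-c)+\gamma(t-c)\le2\gamma(t-c).
\]
This proves (ii) and the claim.

No new cluster $C'$ contains exactly one large cluster, for (i) would give $|\sigma(C',t_0)|>2n\gamma\theta-n\theta>\theta$. The new clusters that contain no large cluster are unions of at most $n$ small ones. By (ii) they form an aligned family of the final cell, with $c_0=c$ and $\xi=-1$. Therefore
\begin{equation}\label{eqn:half}
K'\le\tfrac12\,\#\{\text{large clusters}\}.
\end{equation}
A large cluster was not flat at the start of the phase, so $K'\le N/2$.

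Now let $\mathcal{Q}$ be an aligned family of the starting cell that omits $K$ clusters, and let $c_0$ and $\xi$ be its parameters. If no member of $\mathcal{Q}$ is a large cluster, then \eqref{eqn:half} gives $K'\le K/2$. Otherwise, (i) and the upper bound in \eqref{eqn:aligned} give $|t_0-c_0|>\theta$. By the lower bound in \eqref{eqn:aligned}, every union $D$ of members of $\mathcal{Q}$, not all flat, then has $\xi\sigma(D,t_0)>\theta$. By (i), such a union is not a new cluster. Hence each nonflat new cluster contains an old cluster outside $\mathcal{Q}$, and $N'\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By Lemma~\ref{lem:progress} and \eqref{eqn:KN}, a phase never increases $K$. Consider two consecutive phases along a branch, with successive counts $(K,N)$, $(K',N')$, $(K'',N'')$. Either $K''\le K'\le K/2$, or $K''\le N'/2\le K/2$. Since $1\le K\le n$ in every cell, a branch completes at most $2\log_2n+1$ phases. Each phase takes $O(\log n+\log\Lambda)=O(\log(n\kappa))$ levels, and the search of the knots takes at most $1+\log_2k$. This bounds the depth.

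A cell needs at most one flow for (P5) and one batch of fit queries for (P1). Its cut needs one local query per point and two flows. The derivatives at the ends of its bracket are known from earlier cuts. Each list of thresholds is sorted once and shared by the descendants that search it, and (P5) is a computation of connected components. The cells of a level are disjoint, so the remaining bounds follow.
\end{proof}

\begin{remark}
Unlike the bounds of \citet{tarjan} and \citet{stout}, Theorem~\ref{thm:regular} involves neither $B-A$ nor the precision of the responses. Unlike the method of \citet{ggt}, it accepts any maximum flow routine. When $k$ and $\kappa$ are polynomial in $n$, it uses $O(n\log^2n)$ local queries in total, whereas GIRP uses on the order of $n^2$ in Example~\ref{ex:deep}.
\end{remark}

\subsection{Sublinear depth for all convex losses}
We now drop regularity. The usual GIRP step is slow only when it removes few points, and the points it removes form a live set. So we first shrink the bracket until no small set is live. Fix an integer $s\ge1$.
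\begin{quote}
\textbf{(SP)} In a cell $(S,\alpha,\beta)$, consider the subsets of $S$ that have at most $s$ points and are live for $(\alpha,\beta)$. If there are any, draw one of them, $D$, uniformly at random and cut at $\min\Cf(D)$. Otherwise cut at $\min\Cf(S)$.
\end{quote}
Liveness can be decided from the derivatives at $\alpha$ and $\beta$, which are already known. Thus \textbf{(SP)} makes one fit query per cell and one local query per point of the cell, as GIRP does. The draw can be made by enumeration in $n^{O(s)}$ operations.

\begin{theorem}\label{thm:general}
For arbitrary convex losses on any partial order, \textbf{(TP)} with rule \textbf{(SP)} always terminates, with all the guarantees of Proposition~\ref{prop:correct}. With probability at least $1-n^{-6}$, its depth is at most $n/s+8s\log_{4/3}n+8$. For $s=\lceil\sqrt{n/\log n}\,\rceil$ this is $O(\sqrt{n\log n})$.
\end{theorem}
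\begin{proof}
Let $\nu\le n^s$ be the number of live subsets of a cell that have at most $s$ points. A set counted in a child is also counted in its parent. Each branch therefore consists of cells with $\nu>0$ followed by cells with $\nu=0$.

Suppose $\nu=0$, and let $(L,M,U)$ be the cut at $t\in\Cf(S)$. If $U\ne\emptyset$, the lower set $D=S\setminus U$ satisfies
\[
\sigma(D,\beta-)\le\sigma(D,t+)=\sigma(S,t+)-\sigma(U,t+)<0 .
\]
So $D$ is nonempty, and $\sigma(D,\alpha+)>0$ by the definition of a cell. Thus $D$ is live, and $|S\setminus U|>s$. Symmetrically, $|S\setminus L|>s$ if $L\ne\emptyset$. Also $|S|>s$, because $S$ is live. Hence a branch has at most $n/s$ cells with $\nu=0$.

Suppose $\nu>0$, and rank the counted sets by $\min\Cf(D)$, breaking ties arbitrarily. The sets counted in the lower child have this value strictly below the threshold, and those counted in the upper child have it strictly above. If the drawn set has rank $i$, the two counts are at most $i-1$ and $\nu-i$. This proves termination. Call the draw good if both numbers are at most $3\nu/4$. Given the past, a draw is good with probability at least $1/2$.

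Fix $x\in X$ and follow the cells that contain it. After $G=\lfloor s\log_{4/3}n\rfloor+1$ good draws the count is zero. By comparison with a binomial variable and Hoeffding's inequality, the probability that more than $8G$ of these cells have $\nu>0$ is at most
\[
\Pr\bigl[\mathrm{Bin}(8G,\tfrac12)<G\bigr]\le e^{-9G/4}\le n^{-7}.
\]
A union bound over $x$ completes the proof.
\end{proof}
\begin{remark}
For constant $s$ the rule takes polynomial time. For the value of $s$ that gives depth $O(\sqrt{n\log n})$, the enumeration takes $\exp(O(\sqrt{n\log n}))$ operations. That case of Theorem~\ref{thm:general} bounds the depth and the queries, and gives no improvement in running time.
\end{remark}

\section{A lower bound}\label{sec:lower}
Both algorithms use two rounds of at most $n$ queries per level. The next theorem shows that neither can be improved by more than polylogarithmic factors. It applies to all algorithms, whether or not they partition, and allows unlimited computation between rounds. Any family of nonnegative convex functions $f_x$ arises from a coordinate loss by taking the responses distinct, so we specify the $f_x$ directly.

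\begin{theorem}\label{thm:lower}
Suppose $R=\lfloor\min\{\sqrt n,\frac15\log_{10}\kappa\}\rfloor\ge4$. There are a partial order on $n$ points and a finite family of instances, with condition number at most $\kappa$ and solutions in $[-1,1]$, for which the following holds. If a randomized algorithm makes $r$ rounds of at most $q$ queries, and solves each instance with probability at least $1/2$, then
\[
r>\frac{R-3}{\lceil\log_2(8Rq)\rceil}.
\]
\end{theorem}
\begin{proof}
We hide bits $z_1,\dots,z_R\in\{0,1\}$ in nested intervals. The $j$th bit can be read only inside an interval whose position is set by the earlier bits.

\emph{The order.} Take \emph{hubs} $1,\dots,R$. For each $i<j$, take a point $ij$ that lies below hubs $i$ and $j$ and is comparable with nothing else. This uses $R(R+1)/2\le n$ points. The remaining points are isolated.

\emph{The losses.} Let $a_j=100^{-j}$ and $\eta=10^{-5R}$, and define
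\[
p_j=\sum\nolimits_{i<j}z_ia_i,\qquad I_j=[p_j-20a_j,\,p_j+20a_j],\qquad h_j=p_j+(3z_j-1)a_j ,
\]
the first two also for $j=R+1$. The intervals are nested inside $I_1=[-0.2,0.2]$, and $h_j\in I_j$. Since $h_j=p_{j+1}+(2z_j-1)a_j$, the number $h_j$ lies above $I_{j+1}$ if $z_j=1$ and below it if $z_j=0$. Given $z_1,\dots,z_{j-1}$, the two possible intervals $I_{j+1}$ are separated by a gap of length $0.6a_j$.

Let $\psi$ vanish outside $[-1,3]$ and interpolate linearly the values $0,1,-1,0$ at $-1,0,2,3$. It is $1$-Lipschitz and has integral zero. The isolated points have loss $\eta t^2/2$, and
\[
f_{ij}(t)=\frac\eta2\Bigl(t-\frac{a_ia_j}{\eta}\Bigr)^2,\qquad
f_j(t)=1+\frac{a_jt^2}{2}+a_j\theta_j\int_{-\infty}^t\psi\Bigl(\frac{u-h_j}{6a_j}\Bigr)du .
\]
The last term vanishes outside $[h_j-6a_j,h_j+18a_j]\subset I_j$.

To choose $\theta_j$, assign each point $ij$ to that one of its two hubs which has the smaller value of $h$. The set $P_j$ assigned to hub $j$ consists of the points $ij$ with $i<j$ and $z_i=1$, together with all points $jl$, $l>j$, if $z_j=0$. Put
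\[
\theta_j=p_j-h_j+(1-z_j)\sum\nolimits_{l=j+1}^Ra_l-|P_j|\,\eta h_j/a_j .
\]
This number depends only on $z_1,\dots,z_j$, and it makes
\begin{equation}\label{eqn:balance}
f_j'(h_j)+\sum\nolimits_{y\in P_j}f_y'(h_j)=0 .
\end{equation}
Since $R\eta\le a_R^2$, we have $|\theta_j|\le(2+\frac1{99}+0.2)a_j\le3a_j$. So all slopes of $f_j'$ lie in $[a_j/2,3a_j/2]\subset[\eta,1]$. As $\kappa\eta\ge1$, condition \eqref{eqn:cond} holds on all of $\mathbb{R}$ with $\mu=\eta$. The losses are also nonnegative.

\emph{The solution.} Let $h$ equal $h_j$ on $\{j\}\cup P_j$, and zero on the isolated points. It is isotonic. For $y\in P_j$ we have $f_y'(h_j)\le\eta-a_R^2<0$. Hence, by \eqref{eqn:balance}, every isotonic $v$ satisfies
\[
\sum_{x\in X}f_x'(h(x))\bigl(v(x)-h(x)\bigr)=\sum_{j=1}^R\sum_{y\in P_j}f_y'(h_j)\bigl(v(y)-v(j)\bigr)\ge0 .
\]
By strict convexity, $h$ is the unique solution. Distinct strings $z$ have distinct solutions, as is seen at the first hub where they differ.

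\emph{One query.} Draw $z$ uniformly at random. Let $F^j$ be the family of losses obtained by replacing $\theta_l$ with zero for all $l>j$. It depends only on $z_1,\dots,z_j$, and $F^R$ is the true family. The families $F^j,\dots,F^R$ agree outside $I_{j+1}$.

Fix a query. Its \emph{location} $t_j$ is $t$ for a local query $(x,t)$, and is the unique minimizer of $f_D$ under $F^j$ for a fit query $D$. If $t_j\notin I_{j+1}$, the query has the same answer under all of $F^j,\dots,F^R$. For a fit query, this is because $t_j$ remains a zero of the strictly increasing function $f_D'$.

We claim that
\begin{equation}\label{eqn:escape}
\Pr[\,t_j\in I_{j+1}\mid z_1,\dots,z_{j-1}\,]\le\tfrac12
\end{equation}
for all $j$ with at most one exception, namely the hub of smallest index in $D$ in the case of a fit query. For a local query, or if $j\notin D$, we have $t_j=t_{j-1}$. If $D$ contains $j$ and a hub $i<j$, then all slopes of $f_D'$ are at least $a_i/2\ge50a_j$. Passing from $F^{j-1}$ to $F^j$ changes $f_D'$ by at most $3a_j^2$, so $|t_j-t_{j-1}|\le0.06a_j$. In each of these cases the two possible values of $t_j$ differ by less than the gap $0.6a_j$. So at most one value of $z_j$ gives $t_j\in I_{j+1}$, which proves \eqref{eqn:escape}.

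Now let a query be determined by $z_1,\dots,z_j$, and let $j+d\le R$. Its answers under $F^{j+d}$ and $F^R$ can differ only if $t_l\in I_{l+1}$ for all $j<l\le j+d$. By \eqref{eqn:escape}, this has probability at most $2^{1-d}$.

\emph{All rounds.} Let $d=\lceil\log_2(8Rq)\rceil$, and suppose $rd\le R-3$. Fix the random choices of the algorithm, and consider the simulated run in which round $i$ is answered from $F^{id}$. The queries of that round depend only on $z_1,\dots,z_{(i-1)d}$. Therefore, except with probability $rq2^{1-d}\le1/4$, all simulated answers are the true ones, and the simulated run is the true run. The simulated output depends only on $z_1,\dots,z_{rd}$, so it is correct with probability at most $2^{rd-R}\le1/8$. The true run thus succeeds with probability at most $3/8$. Averaging over the random choices of the algorithm contradicts the hypothesis.
\end{proof}

\begin{corollary}
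Let $\kappa\ge2$ and $n\le q\le n^{O(1)}$. Consider the least number of rounds of $q$ queries in which a randomized algorithm can solve, with probability at least $1/2$, every instance of \eqref{eqn:iso} with $n$ points and condition number at most $\kappa$. This number is
\[
\Omega\Bigl(\frac{\min\{\sqrt n,\log\kappa\}}{\log n}\Bigr)
\qquad\text{and}\qquad
O\bigl(\min\{\sqrt{n\log n},\ \log n\log(n\kappa)\}\bigr).
\]
For arbitrary convex losses it is $\Omega(\sqrt n/\log n)$ and $O(\sqrt{n\log n})$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:regular} and~\ref{thm:general} and Example~\ref{ex:smooth} below. The lower bounds follow from Theorem~\ref{thm:lower} if $R\ge4$. If $R<4$, they follow because at least one round is needed.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
\begin{example}[Squared and logistic losses]\label{ex:smooth}
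Suppose $f_D$ is $\mu$-strongly convex on a piece, and let $t^*$ minimize it on the closed piece. Then $|f_D'(t)|\ge\mu|t-t^*|$ inside the piece, and $t^*$ is either a constant fit or a knot. So (R2) holds for $D$, and \eqref{eqn:cond} implies $(1,\kappa)$-regularity. For weighted least squares, $\kappa$ is the ratio of the largest weight to the smallest. The depth is $O(\log^2n)$ whenever this ratio is polynomial in $n$.

For the logistic loss $f_x(t)=\log(1+e^{-g(x)t})$ with $g(x)=\pm1$, suppose a solution exists. Each of its values is a constant fit of the corresponding level set \citep[Lemma~1]{won}, and hence is the logarithm of a ratio of two counts. We may take $[A,B]=[-\log n,\log n]$. There $n/(n+1)^2\le f_x''\le1/4$, so $\kappa\le n$.
\end{example}

\begin{example}[Huber, hinge and $\epsilon$-insensitive losses]
The Huber loss has $f_x'(t)=\max\{-\delta,\min\{\delta,t-g(x)\}\}$. Take as interior knots the numbers $g(x)\pm\delta$ that lie in $(A,B)$, so that $k\le2n+1$. On each piece, every $f_x$ is either quadratic with curvature one or affine with slope $\pm\delta$.

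If some $f_x$ is quadratic, the piece has length at most $2\delta$, and we take $\mu=\kappa=1$. A set $D$ that contains a quadratic point satisfies (R2) by Example~\ref{ex:smooth}. For any other set, $f_D'$ is a constant integer multiple of $\delta$. Either it is zero, and the piece lies in $\Cf(D)$, or its absolute value is at least $\delta$, which bounds the distance to the nearest knot. If all $f_x$ are affine, the same argument works with $\mu=\delta/(B-A)$. Thus Huber regression has depth $O(\log^2n)$ for every $\delta>0$ and all real responses, although its solution need not be unique.

The hinge and $\epsilon$-insensitive losses are affine with integer slopes between $O(n)$ knots. They are regular with $\kappa=1$ and $\mu=1/(B-A)$. For these two losses and for the logistic loss, some solution takes its values in a known list of polynomial length, so a plain search as in \citet{stout} already gives depth $O(\log n)$.
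\end{example}

\begin{example}[Example~\ref{ex:deep} revisited]
Take $[A,B]=[-1,2]$. At the first execution of (P5), every bracket has width $w\le3/\Lambda^2$, and $V\le nw$. A pair in the cell has $\epsilon^i\le\beta_3$, so the arc from $y_i$ to the sink has capacity $\alpha_3-g(y_i)\ge1-w$. That arc is saturated, so $(x_i,y_i)$ is abundant and the pair becomes a cluster. Step (P1) of the second phase then searches the fitted values $\epsilon^i$ themselves. The depth is $O(\log n)$, however small $\epsilon$ is.
\end{example}

\section{Conclusion}
The guarantees of the modified GIRP algorithm do not depend on splitting each set at its own constant fit. Other thresholds lead to a different sequence of isotonic models and reach an exact solution at depth $O(\log^2n)$ for the squared and Huber losses, on every partial order and for all real responses. For arbitrary convex losses, the number of rounds needed is $\sqrt n$ up to logarithmic factors. Two questions remain open. One is whether depth $O(\log n)$ can be reached for least squares with nearly linear overhead. The other is whether some rule of polynomial running time reaches depth $n^{1-\Omega(1)}$ for all convex losses with a constant number of query rounds per level.

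\end{document}
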